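\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The detection boundary of randomized betting tests\\ with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test that a sequence in the unit ball of $\R^d$ is conditionally centered. The alternatives are time-varying: along one unknown direction, and after a burn-in polynomial in $d$, the average mean is at least $n^{-a}$ and the average second moment is at most $n^{-2b}$, where $0\le a<1$ and $0\le b\le 1/2$. Betting with Online Newton Step rejects in time polynomial in $d$ when $a<1/2+b$, but it stores a matrix. We determine what is possible with $d^{\kappa}$ bits of memory, up to logarithms, for $1\le\kappa<2$. We consider randomized tests that are anytime valid for every value of their seed, as betting procedures are, and data independent of the seed. For these tests the boundary is $a=1/2+b/2$. Below it, a randomly initialized betting procedure with nearly linear memory has polynomial expected rejection time. Above it, every such test with subquadratic memory has, on some alternative, power at most its level plus $o(1)$ until time $\exp(d^{c})$, as $d\to\infty$. Without randomization the boundary is $a=1/2$.
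\end{abstract}

\section{Introduction}

An anytime valid test reads a stream $X_1,X_2,\dots$ and may reject the null $\cH_0$ at any moment. It has level $\alpha\in(0,1)$ when its rejection time $\tau$ satisfies
\begin{equation}\label{eq:level}
\PP(\tau<\infty)\le\alpha\quad\text{under }\cH_0 .
\end{equation}
In this paper the observations lie in the closed Euclidean unit ball $\cB$ of $\R^d$ and are adapted to a filtration $(\mathcal F_t)$. Writing $\E_{t-1}=\E[\,\cdot\mid\mathcal F_{t-1}]$, the null is
\[
\cH_0:\quad \E_{t-1}X_t=0\ \text{ a.s. for all }t\ge1 .
\]
The usual way to obtain \eqref{eq:level} is to bet. For predictable bets with $\norm{\gamma_t}\le1/2$, the capital
\begin{equation}\label{eq:capital}
W_n=\prod_{t=1}^n(1+\gamma_t^\top X_t)
\end{equation}
is a nonnegative martingale under $\cH_0$. By Ville's inequality \cite{Ville}, one may reject when it reaches $1/\alpha$.

Durand and Wintenberger \cite{DW} compare betting procedures under alternatives whose mean and second moment vanish with time. Their comparison ends on a trade-off. Online Newton Step (ONS), which maintains a $d\times d$ matrix, is the most robust procedure in their multivariate experiments and by far the most expensive. The other procedures keep only a few vectors. We ask how much power \emph{must} be lost when the matrix is given up.

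The matrix allows ONS to adapt to a direction. For a unit vector $u$, put
\[
D_n(u)=\sum_{t=1}^n u^\top X_t,\qquad V_n(u)=\sum_{t=1}^n (u^\top X_t)^2 .
\]
Up to factors polynomial in $d$ and $\log n$, ONS rejects once $D_n(u)\gtrsim 1+\sqrt{V_n(u)}$ for some $u$, whatever the data do in the other directions. A test based on the running sum needs $D_n(u)\gtrsim\sqrt n$. We show that randomized betting with nearly linear memory reaches the geometric mean of these two thresholds,
\[
D_n(u)\gtrsim 1+\big(nV_n(u)\big)^{1/4}.
\]
Our main theorem is a lower bound with the matching exponent, for all subquadratic memory.

More precisely, suppose that after a burn-in polynomial in $d$, the average conditional mean along $u$ is at least $n^{-a}$ and the average conditional second moment along $u$ is at most $n^{-2b}$, with $0\le a<1$ and $0\le b\le1/2$. Suppose also that the data are independent of the random seed of the test. We obtain the following boundaries.

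\begin{center}
\begin{tabular}{lll}
\hline
Tests & Memory, up to logarithms & Boundary\\
\hline
deterministic & $d^\kappa$, $1\le\kappa<2$ & $a=1/2$\\
randomized, valid for every seed & $d^\kappa$, $1\le\kappa<2$ & $a=1/2+b/2$\\
either of these & $d^2$ or more & $a=1/2+b$\\
\hline
\end{tabular}
\end{center}

Strictly below each boundary, some test has expected rejection time polynomial in $d$. Strictly above it, every test has worst-case power at most $\alpha+o(1)$ until time $\exp(d^c)$, for some $c>0$, as $d\to\infty$. The middle line is our main result (Theorems \ref{thm:lower} and \ref{thm:upper}). The first line follows from a tool used in its proof. The last line follows from standard arguments and is given for comparison.

\subsection{Related works}

We refer to \cite{survey} for anytime valid inference, and to \cite{WSR,SR} for betting on bounded means. The regret of ONS is bounded in \cite{HAK,CO}, and the use of the covariance in multivariate betting is studied in \cite{multi}. Power under vanishing means is the subject of \cite{DW}. There the second moment of the whole vector $X_t$ is constrained, and a procedure that stores $O(d)$ numbers already detects means below $n^{-1/2}$. Our alternatives constrain only the direction of the signal.

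Testing with finite memory goes back at least to Hellman and Cover \cite{HC}. For independent and identically distributed samples, trade-offs between memory and sample size are given in \cite{SSV,memstat}. Dagan, Kur and Shamir \cite{DKS} prove that finding an approximate null vector of a stream requires quadratic memory.

The closest techniques come from optimization. Building on Marsden, Sharan, Sidford and Valiant \cite{MSSV}, Blanchard \cite{Bla} proves that randomized algorithms for convex feasibility with $d^{1+\delta}$ bits need $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ oracle calls at accuracy $\epsilon\in[\rme^{-d^{o(1)}},d^{-1/2}]$, for $\delta\le1/4$. For deterministic algorithms he obtains an exponent close to $2(1-\delta)/(1+\delta)$ for all $\delta\le1$. See \cite{MNS,YB} for later developments. The layers of random subspaces with periodically refreshed probes in our Proposition \ref{prop:core} are adapted from \cite{Bla}. The argument that excludes many independent almost orthogonal vectors comes from \cite{MSSV,Bla}. We give a full proof because we need a sharp exponent for every subquadratic memory.

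In these optimization problems an oracle answers the queries of the algorithm. In our main result the data do not react to the bets, and the boundary is different. A gap between reacting and non-reacting data is also known for prediction with expert advice under memory constraints \cite{PZ,PR}.

Our betting procedure uses the least mean squares (LMS) recursion of Widrow and Hoff \cite{WH}, with energy inequalities of the kind found in \cite{CLW,HSK}.

\subsection{Streaming tests}

\begin{definition}\label{def:test}
A \emph{deterministic test} consists of finite sets $\mathsf S_t$ containing a state $\dagger$, an initial state $s_0$, and Borel maps $F_t:\mathsf S_{t-1}\times\cB\to\mathsf S_t$ with $F_t(\dagger,\cdot)=\dagger$. It computes $s_t=F_t(s_{t-1},X_t)$ and rejects at $\tau=\inf\{t:s_t=\dagger\}$. Its memory at time $t$ is $M_t=\log_2|\mathsf S_t|$. It has level $\alpha$ if \eqref{eq:level} holds for every process satisfying $\cH_0$.

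In a \emph{seeded test}, $s_0$ and the maps $F_t$ also depend measurably on a random seed, independent of the data. It has level $\alpha$ if every value of the seed gives a deterministic test of level $\alpha$.

A family of tests indexed by $d$ has \emph{memory exponent} $\kappa$ if $M_t\le C_0d^\kappa\log^{C_0}(3dt)$ for some constant $C_0$ and all $d,t\ge1$.
\end{definition}

Only the information carried from one observation to the next is counted. The clock, the seed and all computations are free. Thresholding the capital \eqref{eq:capital} gives level $\alpha$ for every seed, however the bets are randomized. The definition therefore covers betting procedures run in finite precision, including those that use random sketches. It does not cover tests whose level holds only after averaging over the seed.

\subsection{Deriving power limitations}

Our lower bounds apply to all tests in Definition \ref{def:test}, because each of them is dominated by a betting procedure with the same memory. This is a finite-state form of a known duality; see \cite{RRLK,Cle}.

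\begin{lemma}\label{lem:dual}
Fix a deterministic test of level $\alpha$ and a horizon $n^*$. There are maps $\pi_t:\mathsf S_t\to[0,1]$ and $g_t:\mathsf S_{t-1}\to\R^d$ such that $\pi_0(s_0)\le\alpha$, $\pi_{n^*}(s)=\mathbf 1\{s=\dagger\}$, and
\[
\pi_t(F_t(s,x))\le\pi_{t-1}(s)+g_t(s)^\top x\qquad(1\le t\le n^*,\ s\in\mathsf S_{t-1},\ x\in\cB).
\]
\end{lemma}

\begin{proof}
Define backwards $\pi_{t-1}(s)=\sup_Q\int\pi_t(F_t(s,x))\,Q(dx)$, where $Q$ ranges over finitely supported centered laws on $\cB$. Choosing an almost optimal $Q$ at each time and state produces a process satisfying $\cH_0$. Hence $\pi_0(s_0)\le\alpha$. The number $\pi_{t-1}(s)$ is the value at $0$ of the concave envelope of $x\mapsto\pi_t(F_t(s,x))$. Since $0$ is interior to $\cB$, this envelope has a supergradient $g_t(s)$ there.
\end{proof}

Section \ref{sec:main} states the results. The longer proofs are in the appendix.

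\section{Bounded mean hypothesis testing with limited memory}\label{sec:main}

Throughout, $\alpha\in(0,1)$, $a\in[0,1)$ and $b\in[0,1/2]$ are fixed. For $n_0\ge1$, the alternative $\cH(a,b,n_0)$ states that there is a deterministic unit vector $u$ such that, almost surely, for all $n\ge n_0$,
\begin{equation}\label{eq:alt}
\frac1n\sum_{t=1}^n\E_{t-1}[u^\top X_t]\ge n^{-a}
\qquad\text{and}\qquad
\frac1n\sum_{t=1}^n\E_{t-1}[(u^\top X_t)^2]\le n^{-2b}.
\end{equation}
We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $e_1$ for the first basis vector. Positive constants $c,C$ may depend on $a,b,\alpha,\kappa,C_0$ and on fixed auxiliary exponents, but never on $d$ or $n_0$. The symbol $o(\cdot)$ refers to $d\to\infty$.

\subsection{Definition of the test martingales}\label{sec:def}

Fix a step $\eta\in(0,1/2]$, a duration $n$ and a target $\ell\ge1$. Let $\omega$ be uniform on $\{-1,1\}^d$. Put $P_t=I-\eta X_tX_t^\top$ and
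\begin{equation}\label{eq:lms}
z_1=0,\quad z_{t+1}=P_tz_t+X_t,\qquad\qquad
w_1=\tfrac12\sqrt{\eta/d}\;\omega,\quad w_{t+1}=P_tw_t .
\end{equation}
Let $\Pi$ be the projection on the ball of radius $1/2$. The \emph{$z$-account} $W^z$ is the capital \eqref{eq:capital} with bets $\Pi(z_t/(32\ell n))$. The \emph{$w$-account} $W^w$ is the capital with bets $\Pi(w_t)=w_t$. Both are closed after $n$ observations.

The \emph{LMS test} combines such accounts. For each $i\ge1$, it opens a group of accounts whose first observation is $X_{2^i+1}$ and whose target is $\ell_i=1+\log(4i^8/\alpha)$. For every pair of powers of two $2\le1/\eta\le n\le2^{i^2}$, the group contains one $z$-account and $i^2$ independent $w$-accounts. All numbers stored in group $i$ are rounded at each step to multiples of $2^{-2i^2-3}/d$. Coordinates are rounded towards zero and log-capitals are rounded downwards. The test rejects, at time $\tau^{\rm LMS}$, when a stored log-capital in some group $i$ reaches $\ell_i-1$. It depends only on $d$ and $\alpha$.

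\begin{proposition}\label{prop:valid}
The LMS test is a seeded test of level $\alpha$ with memory exponent $1$. Each stored log-capital is within $1$ of its value in exact arithmetic.
\end{proposition}

\begin{proof}
Fix the seed. The rounded bets are predictable, and a stored log-capital is at most the true log-capital of these bets. Group $i$ has at most $2i^6$ accounts. By Ville's inequality, the level is at most $\sum_i2i^6\alpha/(4i^8)<\alpha$.

At time $t$ there are at most $\log_2t$ groups. An account in group $i$ stores $d+1$ numbers, each with $O(i^2+\log d)$ bits. This gives the memory bound.

Since $\norm{P_t}\le1$, rounding errors in \eqref{eq:lms} at most add up. Also, $\gamma\mapsto\log(1+\gamma^\top x)$ is $2$-Lipschitz on the ball of radius $1/2$. The error in a log-capital is therefore at most $n(2n\sqrt d+1)2^{-2i^2-3}/d<1$.
\end{proof}

\subsection{Limiting cases and lower bounds}\label{sec:lower}

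\begin{theorem}\label{thm:lower}
Assume $a>1/2+b/2$. Consider any family of seeded tests of level $\alpha$ with memory exponent $\kappa<2$. There are $c,C>0$ such that, for all large $d$, some deterministic sequence satisfies $\cH(a,b,d^C)$ and gives
\[
\PP\big(\tau\le\exp(d^c)\big)\le\alpha+o(1).
\]
In particular, $\E[\tau]\ge(1-\alpha-o(1))\exp(d^c)$ on this sequence.
\end{theorem}

The sequence is a realization of a random stream that does not react to the test. The proof has three parts.

First, we build a sequence of subspaces, all orthogonal to a hidden vector $u$. After seeing $j-1$ of them, no algorithm with subquadratic memory can find a unit vector orthogonal to the next one with accuracy much better than $j^{-1/2}$.

Second, we turn this statement about linear predictions into one about all predictions. We draw a Gaussian vector from the $j$th subspace. Given the memory state, its law is shown to be smooth at scale about $j^{-1/2}$ in the direction $e_1$. If we shift the vector by slightly less than $1/j$, the test can barely tell the shifted vector from its opposite.

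Third, we reveal the shifted vector slowly, through a random walk along it that ends on the positive side. With $N$ walks of length about $k^2$ and shifts of about $1/N$, we get $n\approx Nk^2$, $D_n(u)\approx k$ and $V_n(u)\approx k^2/N$. Thus $D_n(u)^4\approx nV_n(u)$, which explains the boundary.

A deterministic test has known bets, so the data can be chosen against them. The first part of the argument then suffices.

\begin{proposition}\label{prop:det}
Assume $a>1/2$. Consider any family of deterministic tests of level $\alpha$ with memory exponent $\kappa<2$. There are $c,C>0$ such that, for all large $d$, some deterministic sequence satisfies $\cH(a,b,d^C)$ and gives $\tau>\exp(d^c)$.
\end{proposition}

The last limit holds regardless of memory.

\begin{proposition}\label{prop:info}
Assume $a>1/2+b$. There is $C>0$ such that, for all large $d$, some process satisfies $\cH(a,b,d^C)$ and gives $\PP(\tau<\infty)\le\alpha+o(1)$ for every test of level $\alpha$.
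\end{proposition}

\subsection{General power guarantees}\label{sec:general}

The guarantee for the accounts of Section \ref{sec:def} holds for each fixed data sequence. It rests on a time reversal.

\begin{lemma}\label{lem:reverse}
Fix $X_1,\dots,X_n\in\cB$ and $\eta\in(0,1/2]$, and put $Z_t=\sum_{s\le t}z_s^\top X_s$. There is a vector $y$, which does not depend on $w_1$, such that for all $t\le n$ and all unit vectors $u$,
\begin{gather}
\sum_{s\le n}w_s^\top X_s=w_1^\top y,\qquad \eta\sum_{s\le n}(w_s^\top X_s)^2\le\norm{w_1}^2,\label{eq:w}\\
\norm{z_{t+1}}^2+\eta\sum_{s\le t}(z_s^\top X_s)^2\le2(Z_t+t),\label{eq:z}\\
u^\top y\ge D_n(u)-\sqrt{2\eta(Z_n+n)V_n(u)}.\label{eq:y}
\end{gather}
\end{lemma}

By \eqref{eq:w}, a $w$-account has a fair chance of winning unless $y$ is small. By \eqref{eq:y}, when the drift is large, $y$ can be small only if the gain $Z_n$ of the $z$-account is large. The next theorem makes this quantitative.

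\begin{theorem}\label{thm:path}
Let $n\ge2$ be a power of two, let $\ell\ge1$, and fix $X_1,\dots,X_n\in\cB$. Assume that some unit vector $u$ satisfies
\begin{equation}\label{eq:cond}
D_n(u)\ge24\,\ell\,\Big(\big(d\,n\,V_n(u)\big)^{1/4}+\sqrt d\Big).
\end{equation}
Then, for some $\eta\in\{1/2,1/4,\dots,1/n\}$, either $\max_{t\le n}\log W^z_t\ge\ell$, or $\log W^w_n\ge\ell$ with probability at least $3/32$ over $\omega$.
\end{theorem}

\subsection{Explicit power bounds}\label{sec:explicit}

\subsubsection{The LMS test}

\begin{theorem}\label{thm:upper}
Assume $a<1/2+b/2$. There is $C>0$ such that, for all $d$ and $n_0$, every process that satisfies $\cH(a,b,n_0)$ and is independent of the seed gives
\[
\E[\tau^{\rm LMS}]\le(2dn_0)^C .
\]
\end{theorem}

In particular, the LMS test has power one throughout this region, without knowing $a$, $b$, $n_0$ or $u$.

\subsubsection{Deterministic tests}

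\begin{proposition}\label{prop:bench}
There are deterministic tests of level $\alpha$ with $\E[\tau]\le(2dn_0)^C$ under $\cH(a,b,n_0)$, with memory exponent $1$ if $a<1/2$, and with memory exponent $2$ if $a<1/2+b$.
\end{proposition}

\subsubsection{Comparison of the bounds}

Together these results give the table in the introduction. The three boundaries coincide for $b=0$ and are distinct for every $b>0$. When the total second moment along $u$ is bounded, that is $b=1/2$, the means detected in polynomial time go down to $n^{-1/2}$, $n^{-3/4}$ and $n^{-1}$ respectively, up to an arbitrarily small loss in the exponent. Raising the memory exponent from $1$ to any $\kappa<2$ moves neither of the first two boundaries. In particular, a sketch of the ONS matrix of rank $d^{1-\delta}$ cannot improve on the boundary of the LMS test.

\section{Conclusion}

Against time-varying alternatives with a small second moment along the signal, a trade-off between power and memory cannot be avoided in high dimension. ONS improves the detection exponent from $1/2$ to $1/2+b$. With subquadratic memory, deterministic tests obtain none of this improvement, and seeded tests obtain exactly half of it.

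We do not treat alternatives lying exactly on a boundary. The memory lower bounds stop at time $\exp(d^c)$, so they do not exclude power one in a fixed dimension. We also leave open whether Theorem \ref{thm:lower} extends to tests whose level holds only on average over the seed.

\begin{thebibliography}{99}\small
\bibitem{And} T. W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley, 2003.
\bibitem{Bla} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem{CLW} N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7, 1996.
\bibitem{Cle} E. Clerico. Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125, 2024.
\bibitem{CO} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
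\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{DW} A. Durand and O. Wintenberger. Power comparison of sequential testing by betting procedures. arXiv:2504.00593, 2025.
\bibitem{HSK} B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.} 44, 1996.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{HC} M. Hellman and T. Cover. Learning with finite memory. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{ILL} R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
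\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{memstat} \emph{Memory-sample tradeoffs in high-dimensional statistics}. arXiv:2612.42591.
\bibitem{MNS} M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{multi} \emph{Multivariate betting: leveraging the covariance for sequential mean testing}. arXiv:2612.14533, 2026.
\bibitem{PR} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
\bibitem{PZ} B. Peng and F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974, 2022.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{survey} A. Ramdas, P. Gr\"unwald, V. Vovk and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. \emph{Statist. Sci.} 38, 2023.
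\bibitem{RRLK} A. Ramdas, J. Ruf, M. Larsson and W. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.
\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{SR} S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{Ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{WSR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{WH} B. Widrow and M. Hoff. Adaptive switching circuits. \emph{IRE WESCON Convention Record}, 1960.
\bibitem{YB} J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
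\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}

\subsection{Preliminary results}

We use the following bounds \cite[Theorem II.13]{DS}. For a standard Gaussian $k\times k'$ matrix with $k\ge k'$ and for $t>0$, each of the inequalities
\begin{equation}\label{eq:DS}
\sigma_{\max}\le\sqrt k+\sqrt{k'}+t,\qquad \sigma_{\min}\ge\sqrt k-\sqrt{k'}-t
\end{equation}
on its singular values fails with probability at most $\rme^{-t^2/2}$.

\begin{lemma}\label{lem:unseen}
Let $h$ be even and let $G$ be an $h\times p$ matrix with independent $N(0,1/h)$ entries. Let $\bar A$ be a fixed $(h/2)\times h$ matrix. Let $O$ be a $p\times q$ matrix with orthonormal columns that is a function of $\bar AG$. Then $\PP(\norm{GO}_F\le\sqrt q/4)\le\rme^{-0.3hq}$.
\end{lemma}

\begin{proof}
Choose a matrix $A'$ with $h/2$ orthonormal rows, all orthogonal to the rows of $\bar A$. Then $A'G$ is independent of $O$, so $h\norm{A'GO}_F^2$ has the law $\chi^2_{hq/2}$. Moreover $\norm{GO}_F\ge\norm{A'GO}_F$. Chernoff's bound $\PP(\chi^2_m\le m/8)\le(\rme^{7/8}/8)^{m/2}\le\rme^{-0.6m}$ concludes.
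\end{proof}

The next lemma bounds a squared Hellinger distance by a second difference. We write $f_v=f(\cdot-v)$.

\begin{lemma}\label{lem:hell}
Let $f$ be a density on $\R^d$ with $f\le\rme^{d^2}$ and $\int\norm x^2f(x)\,dx\le d$. For every $v\in\R^d$,
\[
\int(\sqrt{f_v}-\sqrt f)^2\le Cd^2\norm{f_v+f_{-v}-2f}_{L^1}+C\rme^{-d}.
\]
\end{lemma}

\begin{proof}
Put $\iota=\rme^{-3d^2}$, $\psi=\log(1+f/\iota)\in[0,5d^2]$ and $F=\sqrt{f+\iota}-\sqrt\iota$. The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$ and a change of variables give
\[
\int(F_v-F)^2\le\frac14\int(f_v-f)(\psi_v-\psi)=\frac14\int\psi\,(2f-f_v-f_{-v}).
\]
Also $0\le\sqrt f-F\le\sqrt{\min(f,\iota)}$. Splitting the integral along the cube $[-\rme^d,\rme^d]^d$, we find
\[
\int(\sqrt f-F)^2\le\iota(2\rme^d)^d+d\,\rme^{-2d}\le2\rme^{-d}.
\]
The triangle inequality in $L^2$ concludes.
\end{proof}

\begin{lemma}\label{lem:conc}
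Under $\cH(a,b,n_0)$, for $n\ge n_0$ and $x\ge1$, with probability at least $1-2\rme^{-x}$,
\[
D_n(u)\ge n^{1-a}-2x\,n^{1/2-b}\qquad\text{and}\qquad V_n(u)\le3x\,n^{1-2b}.
\]
\end{lemma}

\begin{proof}
Let $Y_t=u^\top X_t$ and $\lambda=n^{b-1/2}\le1$. We have $\rme^{-y}\le1-y+y^2$ on $[-1,1]$ and $\rme^y\le1+2y$ on $[0,1]$. Hence
\[
\exp\sum_{t\le n}\big(\lambda\E_{t-1}Y_t-\lambda Y_t-\lambda^2\E_{t-1}Y_t^2\big)
\quad\text{and}\quad
\exp\sum_{t\le n}\big(Y_t^2-2\E_{t-1}Y_t^2\big)
\]
have expectation at most one. Apply Markov's inequality and \eqref{eq:alt}.
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}

\subsubsection{A stream whose kernel cannot be tracked}

Let $H_1,H_2,\dots$ be random matrices with $p$ columns. A \emph{reader with $M$ bits} keeps a state that takes at most $2^M$ values at each time. In round $j$ it first outputs a vector $y_j\in\R^p$ as a function of its state. It then sees $H_j$ and updates its state. Its measurable maps may depend on $j$ and on auxiliary randomness independent of the matrices.

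\begin{proposition}\label{prop:core}
Fix $\delta,\varepsilon\in(0,1/4)$ and a sufficiently small $c_0>0$. Put $N=\lceil\exp(d^{c_0})\rceil$ and $r_j=(dj)^{-\varepsilon}j^{-1/2}$. For all large $d$, there are integers $K\le p\le d/4$ with
\begin{equation}\label{eq:K}
p^2/d+d^{1-\delta}+\log N=o(K),
\end{equation}
and random matrices $H_1,\dots,H_N$ with $p$ columns and $\norm{H_j}\le1$, such that the following hold.
\begin{enumerate}
\item There is a uniformly distributed unit vector $u_0\in\R^p$ with $H_ju_0=0$ for all $j$.
\item For every reader with at most $d^{2-\delta}$ bits and every $j\le N$,
\[
\PP\big(\norm{H_jy_j}<r_j\norm{y_j}\big)\le\rme^{-K/40}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Parameters.} Let $\nu=\min(\delta/10,\varepsilon/2)$ and $c_0<\nu\varepsilon/2$. Set
\[
B=\lfloor d^\nu\rfloor,\quad L=\lfloor B^{\varepsilon/2}\rfloor,\quad q=\lfloor d^{1-4\nu}/L^2\rfloor,\quad J=L^2q,\quad K=4J,\quad h=2BK,\quad p=2Lh,
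\]
\[
\rho=(32B)^{-1/2},\qquad\Gamma=3\sqrt{2L},\qquad\theta=B^{-1/2-\varepsilon}.
\]
Then $K\sim4d^{1-4\nu}$ and $L^2\le B$. For large $d$ we therefore have \eqref{eq:K}, $p\le d/4$, $N\le B^L$, and
\begin{equation}\label{eq:par}
d^{2-\delta}\le K^2/8\le qh/4,\qquad \theta\le\rho/(32\,\rme\,\Gamma L).
\end{equation}

\emph{Construction.} For $1\le l\le L$ and $i\ge1$, take independent matrices $G_l\in\R^{h\times p}$ and $A_{l,i}\in\R^{K\times h}$ with independent $N(0,1/h)$ entries. Let $\tilde H_j$ be the vertical stack of
\[
A_{l,\lceil j/B^{l-1}\rceil}\,G_l,\qquad l=1,\dots,L .
\]
Thus the left factor in layer $l$ is refreshed every $B^{l-1}$ rounds. Put $H_j=\tilde H_j/\max(13L,\norm{\tilde H_j})$. The matrices $G_l$ have $p/2$ rows in total. Let $u_0$ be uniform on the unit sphere of their common kernel. Rotation invariance gives assertion 1.

Fix $j$. By \eqref{eq:DS}, outside an event of probability $2L\rme^{-h/2}$, all $G_l$ have norm at most $\Gamma$ and the $L$ left factors of round $j$ have norm at most $3$. In that case $\norm{\tilde H_j}\le13L$. Also by \eqref{eq:DS}, if $A$ has the law of $A_{1,1}$ and $\mathsf E\subset\R^h$ is a fixed subspace of dimension at most $J$, then
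\begin{equation}\label{eq:iso}
\PP\big(\norm{Av}\ge\rho\norm v\text{ for all }v\in\mathsf E\big)\ge1-\rme^{-K/32}.
\end{equation}

\emph{Reduction to two consecutive layers.} Fix the auxiliary randomness of the reader. We may assume that $y=y_j$ is a unit vector. Let $k\ge1$ be minimal with $j\le B^k$, and put $\vartheta_l=\theta^{k-l}/4$ for $1\le l\le k$. We will show that
\begin{equation}\label{eq:bad}
\norm{\tilde H_jy}\le\rho\vartheta_1/2
\end{equation}
is unlikely. This suffices, because $\theta^{k-1}\ge j^{-1/2-\varepsilon}$ and $\rho/(104L)\ge d^{-\varepsilon}$.

The matrix $A_{1,j}$ is independent of $G_1y$. By \eqref{eq:iso}, inequality \eqref{eq:bad} implies $\norm{G_1y}\le\vartheta_1$, except with probability $\rme^{-K/32}$. Before round $j$, the reader has seen $G_k$ only through $A_{k,1}G_k,\dots,A_{k,B}G_k$, which have $BK=h/2$ rows in total. Condition on all matrices other than $G_k$ and apply Lemma \ref{lem:unseen} with one column. This gives $\norm{G_ky}>\vartheta_k$, except with probability $\rme^{-0.3h}$.

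Outside these exceptional events, \eqref{eq:bad} therefore implies one of the events
\[
\cE_l=\Big\{\norm{G_ly}\le\vartheta_l,\ \ \norm{G_{l+1}y}>\vartheta_{l+1},\ \ \norm{AG_{l+1}y}\le\tfrac12\rho\vartheta_{l+1},\ \ \norm A\le3,\ \ \norm{G_{l+1}}\le\Gamma\Big\},
\]
where $1\le l<k$ and $A=A_{l+1,\lceil j/B^l\rceil}$. We claim that
\begin{equation}\label{eq:El}
\PP(\cE_l)\le\rme^{-K/32}+\rme^{-h/(8L^2)}.
\end{equation}
Since $h/(8L^2)\ge K/4$, summing all the failure probabilities then proves assertion 2.

\emph{Resampling one factor.} The matrix $A$ is used during a window of $B^l$ consecutive rounds. Let $\cW$ be the collection of all the other Gaussian matrices. The state at the start of the window is a function of $\cW$. Keep $\cW$ fixed and replace $A$ by independent copies $A^1,\dots,A^J$. Let $y^1,\dots,y^J$ be the resulting outputs in round $j$.

Call trial $i$ successful if $\cE_l$ holds for $(\cW,A^i)$ and if $\norm{A^iv}\ge\rho\norm v$ for all $v\in G_{l+1}\operatorname{span}(y^1,\dots,y^{i-1})$. By \eqref{eq:iso}, its probability of success given $\cW$ and the earlier trials is at least $(\PP(\cE_l\mid\cW)-\rme^{-K/32})_+$. Jensen's inequality gives
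\begin{equation}\label{eq:all}
\PP(\text{all trials succeed})\ge\big(\PP(\cE_l)-\rme^{-K/32}\big)_+^J .
\end{equation}

Suppose that all trials succeed. Let $\bar y$ be the projection of $y^i$ on the span of the earlier outputs. Then
\[
\tfrac12\rho\vartheta_{l+1}\ge\norm{A^iG_{l+1}y^i}\ge\rho\norm{G_{l+1}\bar y}-3\Gamma\norm{y^i-\bar y}\ge\rho\vartheta_{l+1}-4\Gamma\norm{y^i-\bar y}.
\]
Hence $\norm{y^i-\bar y}\ge\Delta:=\rho\vartheta_{l+1}/(8\Gamma)$ for every $i$.

Let $\sigma_1\ge\dots\ge\sigma_J$ be the singular values of the matrix $Y=(y^1,\dots,y^J)$. Their product is at least $\Delta^J$, and $\sigma_1\le\sqrt J$. Thus $\Delta^J\le J^{q/2}\sigma_q^{J-q}$. Since $\log(\sqrt J/\Delta)=O(L\log d)$, for large $d$ we get
\[
\sigma_q\ge\Delta\,(\Delta/\sqrt J)^{1/(L^2-1)}\ge\Delta/\rme .
\]
Let the columns of $O$ be $q$ leading left singular vectors of $Y$, chosen measurably. By \eqref{eq:par},
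\begin{equation}\label{eq:O}
\norm{G_lO}_F\le\frac{\norm{G_lY}_F}{\sigma_q}\le\frac{\rme\sqrt J\,\vartheta_l}{\Delta}=\frac{8\,\rme\,\Gamma L\theta}{\rho}\sqrt q\le\frac{\sqrt q}4 .
\end{equation}

\emph{Counting states.} For each fixed state $s'$, let $O(s')$ be the matrix obtained in the same way when all $J$ trials start the window in state $s'$. The window uses only $B$ left factors in layer $l$, and they are the same in all trials. Given all Gaussian matrices other than $G_l$, the matrix $O(s')$ is therefore a function of $\bar AG_l$, where $\bar A$ has $h/2$ rows. Apply Lemma \ref{lem:unseen} and a union bound over $s'$. By \eqref{eq:par}, event \eqref{eq:O} has probability at most $2^{qh/4}\rme^{-0.3qh}\le\rme^{-qh/8}$. Comparing with \eqref{eq:all} and using $J=L^2q$ proves \eqref{eq:El}.
\end{proof}

\subsubsection{Two common steps}

The proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:det} use a horizon $n^*$ with $N\le n^*\le\exp(Cd^{c_0})$. We fix $0<\delta<\min(1/4,2-\kappa)$ and take $c_0$ small enough that $M_t\le d^{2-\delta}$ for all $t\le n^*$ and all large $d$.

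In both proofs $a>1/2$, and it is enough to construct $X_1,\dots,X_{n^*}$ and a unit vector $u$ with
\begin{equation}\label{eq:finite}
D_n(u)\ge n^{1-a}\quad\text{and}\quad V_n(u)\le\tfrac12n^{1-2b}\qquad\text{for }d^C\le n\le n^* .
\end{equation}
Indeed, continue with $X_t=(t^{1-a}-(t-1)^{1-a})u$ for $t>n^*$. This preserves the bound on $D_n(u)$ and adds at most $\sum_{t\ge n^*}t^{-2a}=o(1)$ to $V_n(u)$. The infinite deterministic sequence then satisfies $\cH(a,b,d^C)$.

\subsubsection{Proof of Theorem \ref{thm:lower}}

The alternative shrinks when $b$ increases, so we may assume $b>0$. Put $\lambda=(1/b-1)/2\ge1/2$. Fix $\varepsilon\in(0,1/4)$ with $2\varepsilon\le a-(1+b)/2$, and take $H_1,\dots,H_N$ and $u_0$ from Proposition \ref{prop:core}.

\paragraph{The random stream.}
Let $U$ be an independent, uniformly distributed $p\times d$ matrix with orthonormal rows. Put
\[
E_j=(\rme^{-2d}I_p+H_j^\top H_j)/d .
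\]
Given $U$, $u_0$ and all $H_j$, let $\xi_1,\dots,\xi_N$ be independent centered Gaussian vectors in $\R^d$, where $\xi_j$ has covariance $(I_d+U^\top E_j^{-1}U)^{-1}\preceq I_d$. Define
\[
\beta_j=d^{-4}j^{-1-2\varepsilon},\qquad \zeta_j=\xi_j+\beta_je_1,\qquad \tilde\zeta_j=\zeta_j/\max(d,\norm{\zeta_j}).
\]
Let $k_j=\lceil j^\lambda\rceil$, $t_j=d\sum_{i\le j}k_i^2$ and $n^*=t_N$. Block $j$ consists of the times $t_{j-1}<t\le t_j$.

For this block, run an independent simple random walk from $0$ for $dk_j^2$ steps, frozen when it hits $\pm k_j$. Multiply all its increments by the sign of its final position, using a fair sign if that position is zero. Call the results $\varsigma_t\in\{-1,0,1\}$, and set
\[
X_t=\varsigma_t\tilde\zeta_j\qquad(t_{j-1}<t\le t_j).
\]

\paragraph{Step 1: the stream satisfies \eqref{eq:finite} with probability $1-o(1)$.}
Let $u=\pm U^\top u_0$, with the sign chosen so that $u_1:=u^\top e_1\ge0$. Since $H_ju_0=0$, the conditional variance of $u^\top\xi_j$ is at most $\rme^{-2d}$.

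Let $\Omega_0$ be the event that $u_1\ge1/d$ and that, for all $j\le N$,
\[
|u^\top\xi_j|\le\beta_j/(2d),\qquad\norm{\zeta_j}\le d,\qquad\text{the $j$th walk hits }\pm k_j .
\]
The vector $U^\top u_0$ is uniform on the sphere, so $\PP(u_1<1/d)=O(d^{-1/2})$. From any interior point, the walk hits $\pm k_j$ within $2k_j^2$ steps with probability at least $1/2$. Together with Gaussian tail bounds, this shows that each of the other conditions fails with probability at most $\rme^{-cd}$. As $\log N=o(d)$, we get $\PP(\Omega_0)=1-o(1)$.

On $\Omega_0$, the number $u^\top\tilde\zeta_j$ lies between $\beta_ju_1/(2d)$ and $3\beta_ju_1/(2d)$. The $\varsigma_t$ of block $j$ sum to $k_j$, and their partial sums are at least $-k_j$. If $t_j\le n\le t_{j+1}$ and $j$ exceeds a constant, then
\begin{align*}
D_n(u)&\ge\frac{u_1}{2d}\Big(\sum_{i\le j}k_i\beta_i-3k_{j+1}\beta_{j+1}\Big)\ge c\,d^{-6}j^{\lambda-2\varepsilon},\\
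V_n(u)&\le Cd^{-9}\sum_{i\le j+1}i^{2\lambda-2-4\varepsilon}\le Cd^{-9}j^{2\lambda-1}.
\end{align*}
The last inequality uses $\lambda\ge1/2$. Since $1+2\lambda=1/b$, we also have $j^{1/b}\le n\le Cdj^{1/b}$ for large $d$. Finally,
\[
b(2\lambda-1)=1-2b,\qquad b(\lambda-2\varepsilon)\ge\tfrac12(1-b)-\varepsilon\ge1-a+\varepsilon .
\]
Hence $V_n(u)\le\frac12n^{1-2b}$ and $D_n(u)\ge cd^{-7}n^{1-a+\varepsilon}$. So \eqref{eq:finite} holds on $\Omega_0$ for $n\ge d^{8/\varepsilon}$.

\paragraph{Step 2: given the state, the next vector has a smooth law.}
Fix a value of the seed, so that the test is deterministic and has level $\alpha$. All bounds below are uniform in this value. Fix $j\le N$, and let $S=s_{t_{j-1}}$ be the state at the start of block $j$. Let $f$ be the conditional density of $\xi_j$ given $S$, and put $f_\pm=f(\cdot\mp\beta_je_1)$. We prove that
\begin{equation}\label{eq:hj}
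\mathsf h_j:=\E\int(\sqrt{f_+}-\sqrt{f_-})^2\le Cd^{-3}j^{-1-2\varepsilon}+Cd^2\rme^{-K/200}.
\end{equation}

Let $\phi$ be the standard Gaussian density on $\R^d$. Given $U$ and $H_j$, the vector $\xi_j$ is independent of $S$. Its density is $\phi(x)$ times
\begin{equation}\label{eq:fourier}
\det(I+E_j^{-1})^{1/2}\,\rme^{-(Ux)^\top E_j^{-1}Ux/2}
=\frac{\det(I+E_j)^{1/2}}{(2\pi)^{p/2}}\int_{\R^p}\rme^{-y^\top E_jy/2}\,\rme^{\mathrm iy^\top Ux}\,dy .
\end{equation}
Thus $f=\phi\cL$, where $\cL$ is the conditional expectation of \eqref{eq:fourier} given $S$. The density $f$ is even and satisfies the assumptions of Lemma \ref{lem:hell}. Also $\det(I+E_j)\le2$, because $\operatorname{tr}E_j\le2p/d\le1/2$.

Fix a real even Schwartz function $\mathsf k$ on $\R$ whose Fourier transform $\hat{\mathsf k}$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $R=d/r_j\ge1$ and $\mathsf k_R(v)=R\,\mathsf k(Rv)$. Define
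\[
\cL^{\rm lo}(x)=\int_\R\mathsf k_R(v)\,\cL(x-ve_1)\,dv,\qquad\cL^{\rm hi}=\cL-\cL^{\rm lo}.
\]

\emph{Low frequencies.} The first marginal of $f$ is a mixture of laws $N(0,\sigma^2)$ with $\sigma\le1$. Under such a law, the mean of $(1+(x_1+v)^2)\rme^{-vx_1-v^2/2}$ is
\[
\rme^{-v^2(1-\sigma^2)/2}\big(1+\sigma^2+v^2(1-\sigma^2)^2\big)\le2+v^2 .
\]
A change of variables therefore gives $\int(1+x_1^2)\phi(x)\cL(x-ve_1)\,dx\le2+v^2$. Moreover $|\partial_1^i\phi|\le(1+x_1^2)\phi$ for $i\le2$. By Leibniz's rule,
\begin{equation}\label{eq:lo}
\norm{\partial_1^2(\phi\cL^{\rm lo})}_{L^1}\le\sum_{i=0}^2\binom2i\int|\mathsf k_R^{(i)}(v)|(2+v^2)\,dv\le CR^2 .
\end{equation}

\emph{High frequencies.} We use a second moment computation with two conditionally independent copies, as in the leftover hash lemma \cite{ILL}. The function $\cL^{\rm hi}$ is obtained by inserting the factor $1-\hat{\mathsf k}(y^\top Ue_1/R)$ in the integral in \eqref{eq:fourier}. This factor lies between $0$ and $\mathbf 1\{\norm y>R\}$.

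Draw $(U',H_j')$ from the conditional law of $(U,H_j)$ given $S$, independently of everything else given $S$. Expand $|\cL^{\rm hi}|^2$ using the two copies, and integrate against $\phi$ with $\int\phi(x)\rme^{\mathrm iv^\top x}dx=\rme^{-\norm v^2/2}$. The resulting integrand is nonnegative. We bound the product of the determinant factors by $2$, and the cutoff and the Gaussian weight of the second copy by $1$. This gives
\[
\E\int\phi\,|\cL^{\rm hi}|^2\le\frac2{(2\pi)^p}\,\E\iint\mathbf 1\{\norm y>R\}\,\rme^{-\norm{H_jy}^2/(2d)}\,\rme^{-\norm{U^\top y-U'^\top y'}^2/2}\,dy'\,dy .
\]
The integral in $y'$ equals $(2\pi)^{p/2}\rme^{-y^\top\Lambda y/2}$, where $\Lambda=U(I_d-U'^\top U')U^\top$.

Given $S=s$, the law of $(U,U')$ has density at most $\PP(S=s)^{-2}$ with respect to the law of two independent uniform matrices. In particular $\Lambda$ is almost surely invertible. Let $Y$ be $\Lambda^{-1/2}$ times an independent standard Gaussian vector. By the Cauchy--Schwarz inequality,
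\begin{equation}\label{eq:CS}
\E\int\phi\,|\cL^{\rm hi}|^2\le2\,\big(\E\det\Lambda^{-1}\big)^{1/2}\Big(\E\big[\mathbf 1\{\norm Y>R\}\,\rme^{-\norm{H_jY}^2/d}\big]\Big)^{1/2}.
\end{equation}

The vector $Y$ is the output in round $j$ of a reader with at most $d^{2-\delta}$ bits. Indeed, give the reader $U$, the walks, and independent Gaussian and uniform variables as auxiliary randomness. On seeing $H_i$, it generates block $i$ and runs the test on it, keeping only the state of the test. In round $j$ it samples $U'$ from a fixed Markov kernel evaluated at its state $S$, and then computes $Y$. Proposition \ref{prop:core} and $r_jR=d$ show that the last expectation in \eqref{eq:CS} is at most $\rme^{-K/40}+\rme^{-d}$.

It remains to bound $\E\det\Lambda^{-1}$. For independent uniform $U$ and $U'$, the determinant of $\Lambda$ is Wilks' statistic. It has the law of a product of independent variables $\mathrm{Beta}((d-p-i+1)/2,\,p/2)$, $1\le i\le p$ \cite[Section 8.4]{And}. Let $m=\lfloor d/8\rfloor$. Since $p\le d/4$, the $i$th factor has moment of order $-m$ equal to
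\[
\prod_{i'=1}^m\Big(1+\frac{p}{d-p-i+1-2i'}\Big)\le\rme^{4mp/d}.
\]
The density bound above and Jensen's inequality give $\E[\det\Lambda^{-1}\mid S=s]\le\PP(S=s)^{-2/m}\rme^{4p^2/d}$. Since $S$ takes at most $2^{d^{2-\delta}}$ values, \eqref{eq:K} yields
\[
\E\det\Lambda^{-1}\le\rme^{4p^2/d}\sum_s\PP(S=s)^{1-2/m}\le\rme^{4p^2/d}\,2^{2d^{2-\delta}/m}=\rme^{o(K)} .
\]
Inserting both bounds in \eqref{eq:CS}, we obtain for large $d$
\begin{equation}\label{eq:hi}
\E\norm{\phi\cL^{\rm hi}}_{L^1}\le\Big(\E\int\phi\,|\cL^{\rm hi}|^2\Big)^{1/2}\le\rme^{-K/200}.
\end{equation}

Now take $v=2\beta_je_1$. By \eqref{eq:lo} and \eqref{eq:hi},
\[
\E\norm{f_v+f_{-v}-2f}_{L^1}\le C\beta_j^2R^2+4\rme^{-K/200}.
\]
Since $d^2\beta_j^2R^2=d^{-4+2\varepsilon}j^{-1-2\varepsilon}$, Lemma \ref{lem:hell} proves \eqref{eq:hj}. Summing over $j$ and using \eqref{eq:K}, we get
\begin{equation}\label{eq:sum}
\sum_{j\le N}\mathsf h_j\le Cd^{-3}.
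\end{equation}

\paragraph{Step 3: the test gains almost nothing.}
Take the functions $\pi_t$ of Lemma \ref{lem:dual} with horizon $n^*$. Let $\bar\pi(\zeta)$ be the mean, over the walk, of $\pi_{t_j}(s_{t_j})$ when block $j$ starts in state $S$ and $\zeta_j=\zeta$. Let $\pi^{\rm e}$ and $\pi^{\rm o}$ be the even and odd parts of $\bar\pi$.

Multiplying all $\varsigma_t$ of a block by one independent fair sign restores the law of the increments of the frozen walk. These are martingale differences. Since $\zeta\mapsto\tilde\zeta$ is odd, Lemma \ref{lem:dual} gives
\[
0\le\pi^{\rm e}(\zeta)\le\pi_{t_{j-1}}(S)\qquad\text{for every }\zeta .
\]

Let $\Phi(x)=x+x(1-x)/d$. It is concave, and $0\le\Phi'\le2$ on $[0,1]$. We have
\[
\Phi(\bar\pi)=\Phi(\pi^{\rm e})+\Phi'(\pi^{\rm e})\,\pi^{\rm o}-(\pi^{\rm o})^2/d .
\]
Given $S$, the vector $\zeta_j$ has density $f_+$, and $f_+(-\zeta)=f_-(\zeta)$. Jensen's inequality and symmetrization give
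\begin{align*}
\E\big[\Phi(\pi_{t_j}(s_{t_j}))\mid S\big]-\Phi(\pi_{t_{j-1}}(S))
&\le\int\Big(|\pi^{\rm o}|\,|f_+-f_-|-\frac{(\pi^{\rm o})^2}{2d}(f_++f_-)\Big)\\
&\le\frac d2\int\frac{(f_+-f_-)^2}{f_++f_-}\ \le\ d\int(\sqrt{f_+}-\sqrt{f_-})^2 .
\end{align*}
Take expectations and sum over $j$. By \eqref{eq:sum},
\[
\PP(\tau\le n^*)=\E\,\Phi(\pi_{n^*}(s_{n^*}))\le\Phi(\alpha)+Cd^{-2}\le\alpha+C/d .
\]

This holds for every seed, and the law of the stream does not depend on the seed. By Fubini's theorem, some realization of the stream in $\Omega_0$ is rejected by time $n^*$ with probability at most $(\alpha+C/d)/\PP(\Omega_0)=\alpha+o(1)$ over the seed. It satisfies \eqref{eq:finite} by Step 1, and $n^*\ge\exp(d^{c_0})$. \qed

\subsubsection{The other lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Take $0<\varepsilon<\min(1/4,a-1/2)$ and $n^*=N$. Identify $\R^p$ with the first $p$ coordinates of $\R^d$. Let $y_t$ be the projection on $\R^p$ of the vector $g_t(s_{t-1})$ from Lemma \ref{lem:dual}. Feed the test
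\[
X_t=\frac{r_t}2\,e_1-\frac{H_t^\top H_ty_t}{2\norm{H_ty_t}}\in\cB,
\]
omitting the second term if $H_ty_t=0$. This defines a reader with at most $d^{2-\delta}$ bits.

By Proposition \ref{prop:core}, with probability $1-o(1)$ we have $\norm{H_ty_t}\ge r_t\norm{y_t}$ for all $t\le N$, and $u^\top e_1\ge1/d$ for one of $u=\pm u_0$. Fix such a realization. Then $g_t(s_{t-1})^\top X_t\le0$ for all $t\le N$. Hence $\pi_N(s_N)\le\alpha<1$, and so $\tau>N$.

Moreover $r_t/(2d)\le u^\top X_t\le r_t/2$. Thus $D_n(u)\ge n^{1/2-\varepsilon}/(2d^2)$ and $V_n(u)\le Cd^{-2\varepsilon}$, which gives \eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Here $b<1/2$. Fix $a'\in(1/2+b,a)$. Let $X_t=\pm d^{-1}t^{-b}e_1$ be independent, with means $d^{-2}t^{-a'}e_1$. For large $d$ this process satisfies $\cH(a,b,d^{2/(a-a')})$. The same process with fair signs satisfies $\cH_0$. The $\chi^2$ divergence of the first law from the second is $\prod_t(1+d^{-2}t^{2b-2a'})-1=O(d^{-2})$. Their total variation distance therefore tends to zero.
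\end{proof}

\subsection{Proofs of Section \ref{sec:general}}

\begin{proof}[Proof of Lemma \ref{lem:reverse}]
Run the $z$-recursion backwards: let $y_{n+1}=0$ and $y_t=P_ty_{t+1}+X_t$, and put $y=y_1$. The matrices $P_t$ are symmetric, so $w_t^\top y_t=w_{t+1}^\top y_{t+1}+w_t^\top X_t$. Also $\norm{w_{t+1}}^2\le\norm{w_t}^2-\eta(w_t^\top X_t)^2$. Summing these two relations gives \eqref{eq:w}.

Put $f_t=z_t^\top X_t$, so that $z_{t+1}=z_t+(1-\eta f_t)X_t$. Since $\eta\le1/2$,
\[
\norm{z_{t+1}}^2-\norm{z_t}^2\le2f_t(1-\eta f_t)+2+2\eta^2f_t^2\le2f_t+2-\eta f_t^2 .
\]
Summing gives \eqref{eq:z}.

Put $f'_t=y_{t+1}^\top X_t$. The same computation for the backward recursion gives $\eta\sum_t(f_t')^2\le2(\sum_tf_t'+n)$. The two runs have the same total gain, because by transposition
\[
\sum_tf_t=\sum_{s<t}X_t^\top P_{t-1}\cdots P_{s+1}X_s=\sum_{s<t}X_s^\top P_{s+1}\cdots P_{t-1}X_t=\sum_sf'_s .
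\]
Hence $\eta\sum_t(f'_t)^2\le2(Z_n+n)$. Finally $y=\sum_t(1-\eta f'_t)X_t$, and \eqref{eq:y} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Write $D=D_n(u)$ and $V=V_n(u)\in(0,n]$. Let $\eta$ be the largest element of $\{1/2,\dots,1/n\}$ not exceeding $\sqrt{d/(nV)}$. It exists because $\sqrt{d/(nV)}\ge1/n$. Then \eqref{eq:cond} implies
\begin{equation}\label{eq:cond2}
D\ge16\ell\sqrt{\eta nV}+5\ell\sqrt{d/\eta}.
\end{equation}
We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Suppose first that $Z_t\ge64\ell^2n$ for some $t\le n$, and take the first such $t$. By \eqref{eq:z}, $\norm{z_s}\le16\ell\sqrt n$ for all $s\le t$, so the projection $\Pi$ has no effect up to time $t$. Using \eqref{eq:z} again and $\eta n\ge1$,
\[
\log W_t^z\ge\frac{Z_t}{32\ell n}-\frac{4Z_t}{\eta(32\ell n)^2}\ge\frac78\cdot\frac{Z_t}{32\ell n}\ge\ell .
\]

Otherwise $Z_n+n\le128\ell^2n$. Then \eqref{eq:y} and \eqref{eq:cond2} give $\norm y\ge5\ell\sqrt{d/\eta}$. The variable $\omega^\top y$ is symmetric, with second moment $\norm y^2$ and fourth moment at most $3\norm y^4$. By the Paley--Zygmund inequality, $\omega^\top y\ge\norm y/2$ with probability at least $3/32$. On this event, \eqref{eq:w} gives
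\[
\log W_n^w\ge w_1^\top y-\norm{w_1}^2/\eta\ge5\ell/4-1/4\ge\ell . \qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:explicit}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix an integer $m$ with $m(1-a)\ge2$. For $i\ge m$, put $n=2^{mi}\le2^{i^2}$. Let $D$ and $V$ be the sums of $u^\top X_t$ and $(u^\top X_t)^2$ over the first $n$ observations read by group $i$. Suppose $n\ge n_0$, and apply Lemma \ref{lem:conc} at time $n+2^i\le2n$ with $x=i^2$. The first $2^i$ observations contribute at most $2^i\le n^{(1-a)/2}$ to the drift. Hence, with probability at least $1-2\rme^{-i^2}$,
\[
D\ge n^{1-a}-n^{(1-a)/2}-4i^2n^{1/2-b},\qquad V\le6i^2n^{1-2b}.
\]
On this event $(dnV)^{1/4}\le(6i^2d)^{1/4}n^{(1-b)/2}$. By assumption $1-a>(1-b)/2\ge1/2-b$. Thus \eqref{eq:cond} holds with $\ell=\ell_i$ as soon as $2^i\ge(2dn_0)^{C}$, for a large enough constant $C$.

Condition on the data, and apply Theorem \ref{thm:path} and Proposition \ref{prop:valid} to group $i$. Its $w$-accounts have independent starting points, so for all such $i$,
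\[
\PP\big(\tau^{\rm LMS}>2^{mi+1}\big)\le2\rme^{-i^2}+(29/32)^{i^2}.
\]
The right-hand side is summable against $2^{m(i+1)+1}$. This proves the bound, with a larger $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Let $\Sigma_t=\sum_{s\le t}X_s$ and $Q_t=\sum_{s\le t}X_sX_s^\top$. Update them with a rounding error of norm at most $t^{-2}$ at step $t$. The accumulated errors are at most $2$, and each entry needs $O(\log(3dt))$ bits.

For $a<1/2$, store only $\Sigma_t$. Reject when the stored vector has norm at least $2+\sqrt{2t\log(4t^2/\alpha)}$. Under $\cH_0$ we have $\PP(\norm{\Sigma_t}\ge r)\le2\rme^{-r^2/(2t)}$ \cite[Theorem 3.5]{Pin}, so a union bound gives level $\alpha$. Under the alternative, use $\norm{\Sigma_n}\ge D_n(u)$ and Lemma \ref{lem:conc} with $x=\log^2n$. This gives $\PP(\tau>n)\le2\exp(-\log^2n)$ for $n\ge(2dn_0)^C$.

For $a<1/2+b$, store both $\Sigma_t$ and $Q_t$. They determine
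\[
\Psi_t=\max_{\norm\gamma\le1/2}\big(\gamma^\top\Sigma_t-\gamma^\top Q_t\gamma\big)
\]
up to an error of $2$. The log-capital of ONS falls short of that of the best constant bet by at most $C_1d\log(3t)$, for a universal constant $C_1$; see \cite[Lemma 17]{CO} and \cite[Section 2.4]{DW}. It is therefore at least $\Psi_t-C_1d\log(3t)$. Reject when the computed value of $\Psi_t$ reaches $2+\log(1/\alpha)+C_1d\log(3t)$. Ville's inequality gives level $\alpha$.

Under the alternative, take $\gamma=\frac12n^{b-1/2}u$. On the event of Lemma \ref{lem:conc} we get $\Psi_n\ge\frac12n^{1/2+b-a}-2x$. The choice $x=\log^2n$ gives the same tail bound as before. In both cases, summing the tail bound over $n$ concludes.
\end{proof}

\end{document}
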